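\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\C{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\cP{{\mathcal P}}
\def\cF{{\mathcal F}}
\newcommand{\mt}[1]{\boldsymbol{#1}}
\def\SX{{\mathbb S}_{\mt X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{restr}{Restriction}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[Supports that identify the linear random coefficients model]{Necessary and sufficient support conditions for identification in the linear random coefficients model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
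This paper determines which supports of the regressors identify the joint law of the coefficients in the linear random coefficients model under moment bounds. We obtain an explicit condition which is necessary and sufficient for every log-convex sequence of bounds. It covers product supports in any dimension when the intercept is unrestricted. With one regressor, it covers all supports and all pairs of bounds on the intercept and the slope. The condition combines Bang's count of zeros with a finite-range version of the Beurling--Malliavin density. It also describes the sets of uniqueness of every Denjoy--Carleman class on the line.
\end{abstract}
\maketitle

\section{Introduction}
In the linear random coefficients model, each value of the regressors reveals the law of one projection of the vector of coefficients. How many values are needed depends on the tails of that vector. An open set is enough if its law is compactly supported or determined by its moments (see \cite{BeranMillar,Masten}). So is any set on which no nonzero polynomial vanishes (see \cite{Belisle,Cuesta,GG}). These results exclude heavy tails for the intercept, although it contains the error term. Theorem 1 of Gaillac and Gautier \cite{GG} allows an arbitrary intercept and discrete regressors. It asks that the support contain a product of sets of uniqueness for certain classes of smooth functions, and \cite{GG} checks this in examples by counting support points. It does not say which sets have this property in general, nor whether identification fails without it. Later work treats moments under finite support \cite{HH}, moments in short panels \cite{BP}, and stability for compactly supported laws \cite{Chol}.

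This paper answers both questions for all log-convex moment bounds on the slopes, with no regularity assumption. The answer is a single condition on the way support points cluster. It shows that some counting conditions in \cite{GG} are necessary and that others are not. For instance, a support of density zero can suffice when the slope is bounded. For some moment bounds, two supports whose counting functions have the same order give opposite answers. We also show that a moment bound on the intercept which violates Carleman's condition does not weaken the requirement on a product support. This leads to a complete classification when there is one regressor.

Section \ref{s:prel} sets up the notations and defines the condition. Section \ref{s:lin} states the results, compares them with earlier ones, and gives examples. The analytic tools and the proofs are in the appendix.

\section{Preliminaries}\label{s:prel}
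We write $\N$ and $\N_0$ for the positive and nonnegative integers, $[p]=\{1,\dots,p\}$, $\#E$ for the cardinality of a set, and $|I|$ for the length of an interval. Intervals are bounded and of positive length, and may or may not contain their endpoints. The law and the support of a random vector $\mt Z$ are $\PP_{\mt Z}$ and $\mathbb S_{\mt Z}$. The Fourier transform is $\cF[\lambda](\mt t)=\int e^{i\mt t^\top\mt z}d\lambda(\mt z)$.

A \emph{weight} is a sequence $M=(M_m)_{m\in\N_0}$ of positive numbers such that $M_0=1$ and the ratios $\mu_m=M_m/M_{m-1}$ are nondecreasing. Let
$$L_M(n)=\sum_{m\in\N,\ m\le n}\frac1{\mu_m},\qquad n\in[0,\infty].$$
The weight is \emph{quasi-analytic} if $L_M(\infty)=\infty$, which is Carleman's condition. We denote by $\cP_b(M)$ the laws of real random variables $Z$ with $\E|Z|^m\le b^mM_m$ for all $m$, and set $\cP(M)=\bigcup_{b>0}\cP_b(M)$. The Denjoy--Carleman class $C(M)$ consists of the $f\in C^\infty(\R)$ such that $\|f^{(m)}\|_\infty\le cb^mM_m$ for some $b,c$ and all $m\in\N_0$. A set $V\subseteq\R$ is a \emph{set of uniqueness} of $C(M)$ if no nonzero element of $C(M)$ vanishes on $V$.

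The model is
\begin{equation}\label{model}
Y=\alpha+\mt\beta^\top\mt X,\qquad \mt\Gamma=(\alpha,\mt\beta^\top)^\top\in\R^{p+1}\text{ independent of }\mt X.
\end{equation}
Two laws $\PP,\PP'$ of $\mt\Gamma$ are \emph{observationally equivalent} if they give the same law of $(Y,\mt X)$. Since characteristic functions are continuous, this means that
\begin{equation}\label{equiv}
\cF[\PP-\PP'](t,t\mt x)=0\qquad\text{for all }t\in\R,\ \mt x\in\SX.
\end{equation}
The true law $\PP^*_{\mt\Gamma}$ is \emph{identified} in a class $\cP$ if no two distinct elements of $\cP$ are observationally equivalent.

For $V\subseteq\R$, let $n_V(r)=\#(V\cap[-r,r])$ and $V^{-1}=\{1/v:\ v\in V,\ v\ne0\}$. An interval $I$ is \emph{$d$-crowded} for $V$ if $\#(V\cap I)\ge d|I|$. A finite family of disjoint intervals $(I_i)$ is \emph{heavy} if
$$\sum_i\frac{|I_i|^2}{1+\dist(0,I_i)^2}\ge1 .$$

\begin{definition}
For $r\ge1$, $D_V(r)$ is the supremum of the $d\ge0$ such that $[-r,r]$ contains a heavy family of intervals which are $d$-crowded for $V$. The set $V$ is \emph{$M$-rich} if it is dense in $\R$ or
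\begin{equation}\label{rich}
\boxed{\quad\limsup_{r\to\infty}\frac{L_M\big(rD_V(r)\big)}{r}=\infty.\quad}
\end{equation}
\end{definition}

The density of Beurling and Malliavin \cite{BM2} is defined in the same way as $D_V(r)$, but on the whole line and with infinite families for which the sum diverges. The function $D_V$ is nondecreasing, and the family consisting of $[-r,r]$ alone shows that
\begin{equation}\label{nD}
n_V(r)\le2rD_V(r).
\end{equation}
If $M$ is quasi-analytic, every set with a finite accumulation point is therefore $M$-rich. If it is not, only dense sets are.

\section{The linear random coefficients model}\label{s:lin}
The first two parts of our main theorem are exact criteria. The third concerns arbitrary supports and uses a restriction $\mathcal R_L$ given in Section \ref{s:free}.

\begin{theorem}\label{main}
Let $N,M,M^{(1)},\dots,M^{(p)}$ be weights.
\begin{enumerate}[\rm(a)]
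\item Let $\SX=\prod_{k=1}^pV_k$. Then $\PP^*_{\mt\Gamma}$ is identified in $\{\PP_{\mt\Gamma}:\ \PP_{\mt\beta_k}\in\cP(M^{(k)}),\ k\in[p]\}$ if and only if $V_k$ is $M^{(k)}$-rich for every $k\in[p]$.
\item Let $p=1$ and $V=\mathbb S_X$. Then $\PP^*_{\mt\Gamma}$ is identified in $\{\PP_{\mt\Gamma}:\ \PP_\alpha\in\cP(N),\ \PP_\beta\in\cP(M)\}$ if and only if $V$ is $M$-rich or $V^{-1}$ is $N$-rich.
\item $\PP^*_{\mt\Gamma}$ is identified under $\mathcal R_L$. Conversely, suppose that, for some $k$, the projection of $\SX$ on the $k$th axis is not $M^{(k)}$-rich, and that $N$ is not quasi-analytic. Then, for every $\epsilon>0$, there are two mutually singular and observationally equivalent laws which both satisfy $\PP_\alpha\in\cP_\epsilon(N)$ and $\PP_{\mt\beta_l}\in\cP_\epsilon(M^{(l)})$ for all $l\in[p]$.
\end{enumerate}
\end{theorem}

The proof also gives the following statement about functions of one variable.

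\begin{theorem}\label{uniq}
For every weight $M$, a set $V\subseteq\R$ is a set of uniqueness of $C(M)$ if and only if it is $M$-rich.
\end{theorem}

Several cases of Theorem \ref{uniq} are classical. For $M_m=1$, the sets of uniqueness are those of infinite Beurling--Malliavin density \cite{BM2}. For $M_m=m!$, they are given by the Blaschke condition in strips. Gaussian and similar tails correspond to weighted completeness problems for exponentials, for which finer results exist (see, \emph{e.g.}, \cite{Zalik,NRY}). Sufficient conditions on $n_V$ are due to Hirschman \cite{Hir2} for regular weights and to Bang \cite{Bang} in general. For classes of entire functions there are also criteria in terms of families of test functions (see \cite{Khab}). We know of no earlier geometric criterion valid for all weights.

The sufficiency proofs join Bang's argument to the estimate of the logarithmic integral used in the easier half of \cite{BM2}. They then use the partial Fourier transform as in \cite{GG}. Most of the work is in the converse. There we build a signed measure from a Fourier transform of the form $\phi(t)G(s/t)H(s)$, where $G$ is entire and vanishes on $V$, and $H$ offsets the growth of the derivatives of $G$.

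\subsection{Unrestricted or heavy-tailed intercept}\label{s:free}
The supports below are built fiber by fiber, like those in Example 1 of \cite{GG}.

\begin{restr}[$\mathcal R_L$]\leavevmode
\begin{enumerate}[\rm(i)]
\item $U_p\subseteq\SX$, where $U_1\subseteq\R$ is $M^{(1)}$-rich and, for $k=2,\dots,p$, $U_k=\{(\mt u,v):\ \mt u\in U_{k-1},\ v\in V_k(\mt u)\}$ with every $V_k(\mt u)$ being $M^{(k)}$-rich;
\item $\cP=\{\PP_{\mt\Gamma}:\ \PP_{\mt\beta_k}\in\cP(M^{(k)}),\ k\in[p]\}$.
\end{enumerate}
\end{restr}

By Theorem \ref{main} (c), the criterion in (a) stays the same if the scale of the slopes is known. It also stays the same if one adds a bound such as $\E\exp(|\alpha|^q)<\infty$ with $0<q<1$.

In particular, (a) applies to the classes $\{\PP_{\mt\beta_k}:\ \E e^{r|\mt\beta_k|}\le h(r)\text{ for all }r>0\}$ of (E.1) in \cite{GG}. Indeed, if such a class contains a law other than the point mass at $0$, the suprema $M_m$ of the absolute moments over the class form a weight. We have $r^mM_m/m!\le h(r)-1$ for $m\ge1$, so the class lies between $\cP_{1/2}(M)$ and $\cP_1(M)$.

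The next result describes when it is enough to count points.

\begin{proposition}\label{count}
For every weight $M$, condition \eqref{rich} is implied by
\begin{equation}\label{bang}
\limsup_{r\to\infty}L_M(n_V(r))/r=\infty.
\end{equation}
The two are equivalent if $\liminf_{m\to\infty}\mu_{lm}/\mu_m>1$ for some integer $l\ge2$.
\end{proposition}

In the examples, $p=1$, $V=\mathbb S_X$, and $\alpha$ is unrestricted.

\begin{example}
The slopes with $\E\exp(c|\beta|^q)<\infty$ for some $c>0$ correspond to $M_m=m!^{1/q}$. If $q>1$, identification holds if and only if $n_V(r)$ is not $O(r^{q/(q-1)})$. If $q=1$, it holds if and only if $\limsup_{r\to\infty}\log(n_V(r))/r=\infty$. If $0<q<1$, it holds only for $V=\R$. The case $q=1$ shows that condition (E.2) in \cite{GG} is necessary.
\end{example}

\begin{example}
Let $\mu_m\asymp m\log(m)\cdots\log^{*l}(m)$ for large $m$, where $\log^{*l}$ is the $l$-fold logarithm. Identification holds if and only if $\limsup_{r\to\infty}\log^{*(l+1)}(n_V(r))/r=\infty$. This is the support condition of (E.4a) in \cite{GG}.
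\end{example}

\begin{example}
Bounded slopes correspond to $M_m=1$, and \eqref{rich} says that $D_V$ is unbounded. The counting condition in \cite{GG} is $\limsup_{r\to\infty}n_V(r)/r=\infty$, which is strictly stronger. To see this, put $\lceil j^{1/4}|I_j|\rceil$ points in $I_j=[2^j,2^j(1+j^{-1/2}))$ for each $j\in\N$. Then $n_V(r)=o(r)$. However, $D_V(r)\to\infty$, because $\sum_j|I_j|^2/(1+4^j)=\infty$.
\end{example}

\begin{example}
Let $\mu_m=\log(m+2)$, which allows unbounded slopes. Then \eqref{rich} reads $\limsup_{r\to\infty}D_V(r)/\log r=\infty$. Let $V=\{n/\log n:\ n\ge3\}$, and let $V'$ consist of $j2^j$ points in each interval $[2^j,2^j+1]$, $j\in\N$. Both counting functions are of order $r\log r$, but only $V'$ yields identification.

Indeed, the gaps of $V$ in $[-r,r]$ are at least $c/\log r$. For $d\ge2\log(r)/c$, a $d$-crowded interval in $[-r,r]$ thus has length at most $2/d$. Since $\sum_{v\in V}v^{-2}<\infty$, such intervals cannot form a heavy family when $r$ is large. Hence $D_V(r)=O(\log r)$. For $V'$, take $J$ large and $d=J^{3/2}/2$. The intervals $[2^j,2^j+j2^j/d]$, $J/2\le j\le J$, are $d$-crowded and form a heavy family. Hence $D_{V'}(2^{J+1})\ge J^{3/2}/2$.
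\end{example}

\begin{remark}
Identification also fails at familiar laws. Suppose that $n_V(r)=O(r^2)$. Proposition \ref{ghost} with $N_k=k!^2$ and $M_m=m!^{1/2}$ gives, after a dilation, a real $g\ne0$ such that $|g(a,b)|\le C\exp(-|a|^{1/2}-b^2)$ and $\cF[g](t,tv)=0$ on $\R\times V$. Add a small multiple of $g$ to the joint density of a Student intercept and an independent standard normal slope. The result is another density, with a sub-Gaussian slope, which is observationally equivalent to the first.
\end{remark}

\subsection{One regressor and moment bounds on both coefficients}
Theorem \ref{main} (b) contains four cases. If $N$ and $M$ are both quasi-analytic, it says that $V$ must be infinite, which is known (see \cite{Belisle,GG}). If neither is, $V$ must be $\R$. If only $M$ is, $V$ must be $M$-rich, whatever $N$ is. If only $N$ is, $V^{-1}$ must be $N$-rich, whatever $M$ is. The idea of exchanging the roles of $\alpha$ and $\beta$ comes from \cite{GG}. The theorem shows that the two bounds together identify the law only when one of them alone does.

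For example, $D_\Z$ is bounded and $\Z^{-1}$ accumulates at $0$. So, for $V=\Z$ and any $M$, identification holds exactly when $N$ is quasi-analytic.

We do not obtain exact criteria under sign restrictions such as (E.3) in \cite{GG}. When $p\ge2$, we also leave open general non-product supports, and a quasi-analytic intercept combined with heavy-tailed slopes.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\setcounter{proposition}{0}\setcounter{subsection}{0}

\section*{Appendix}
\noindent{\bf Notations.} We write $z=x+iy$ and $\sinc z=\sin(z)/z$. The positive constants $c,C$ may change from line to line. They may depend on the weights, the set and the function under study, but not on running variables and indices such as $r,z,s,t,j,k,m$.

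Multiplying a weight by a geometric sequence changes neither $\cP(M)$, nor $C(M)$, nor the rich sets. So we assume that the first ratio of every weight is $1$. Then $1\le M_iM_j\le M_{i+j}$. For $u\ge0$, let
$$\omega_M(u)=\sup_{m\in\N_0}\log\frac{u^m}{M_m}=\sum_{m\in\N}\log^+\frac u{\mu_m}.$$
The definition and the inequality of arithmetic and geometric means give
\begin{equation}\label{amgm}
u^m\le M_me^{\omega_M(u)},\qquad m^m\le L_M(m)^mM_m.
\end{equation}

When $M$ is quasi-analytic, let $\Lambda(h)=\int_0^hdu/\mu_{\lfloor u\rfloor+1}$. This function is concave, equals $L_M$ at the integers, and satisfies $0\le\Lambda-L_M\le1$. Its inverse $\Phi$ is convex on $[0,\infty)$, with right derivative $\sigma(r)=\mu_{\lfloor\Phi(r)\rfloor+1}\ge1$. Hence
\begin{equation}\label{Phi}
r\le\Phi(r)\le r\sigma(r)\le\Phi(2r).
\end{equation}
A set $V$ fails to be $M$-rich exactly when $rD_V(r)\le\Phi(Kr)$ for some $K$ and all large $r$. By \eqref{Phi}, this is equivalent to
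\begin{equation}\label{poor}
\exists K\ge1:\ \forall r\ge1,\quad D_V(r)\le K\sigma(Kr).
\end{equation}
It is enough to check \eqref{poor} for large $r$. By \eqref{nD}, it implies that $V$ is locally finite.

\subsection{Complements}
\subsubsection{Classical results} We use the following facts. ``Type'' means exponential type.
\begin{enumerate}[(F1)]
\item If $h$ is entire of type at most $\tau$ and bounded on $\R$, then $\|h^{(m)}\|_\infty\le\tau^m\|h\|_\infty$ (Bernstein's inequality). Moreover, for $y\neq0$,
$$\log|h(z)|\le\tau|y|+\frac1\pi\int_\R\frac{|y|\log|h(\xi)|}{|z-\xi|^2}d\xi$$
(see \cite{Akh} and Chapter III in \cite{Koosis}).
\item If $f\in C^n(\R)$, $n\ge1$, and $f,f^{(n)}$ are bounded, then for each $\tau>0$ there is an entire $f_\tau$ of type at most $\tau$ with $\|f-f_\tau\|_\infty\le(\pi/2)\tau^{-n}\|f^{(n)}\|_\infty$ (the Akhiezer--Krein--Favard theorem, Chapter V in \cite{Akh}).
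\item If $u$ is subharmonic on $\C$ and $e^{-2u}$ is integrable near $0$, there is an entire $G$ with $G(0)=1$ and $\int_\C|G|^2e^{-2u}(1+|z|^2)^{-3}dxdy<\infty$ (Theorem 4.4.4 in \cite{Horm}).
\item If $N$ is not quasi-analytic, every open interval contains the support of a nonzero element of $C(N)$ (the Denjoy--Carleman theorem, Chapter 19 in \cite{Rudin}).
\end{enumerate}

\subsubsection{Zeros of functions in a quasi-analytic class}
The next lemma and its proof are due to Bang \cite{Bang} (see also \cite{NSV}).

\begin{lemma}\label{lbang}
Let $M$ be quasi-analytic, and let $f$ be real with $\|f^{(m)}\|_\infty\le b^mM_m$ for all $m\in\N_0$. If $f(x_*)\ne0$, $r\ge|x_*|$, and $f$ has $n\ge1$ distinct zeros in $[-r,r]$, then $\Lambda(n)\le\Lambda(-\log|f(x_*)|)+4ebr$.
\end{lemma}
\begin{proof}
For $0\le j\le n$, let
$$B_j(x)=\max\Big\{e^{-n},\ \max_{j\le m<n}\frac{|f^{(m)}(x)|}{(eb)^mM_m}\Big\},\qquad h_j=-\log B_j .$$
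These functions are Lipschitz, and $h_n=n$. At almost every $x$, either $B_j'=0$, or an index $m$ attains the maximum and $|B_j'|\le eb\mu_{m+1}B_j$. In the second case $B_j\le e^{-m}$, so $m\le h_j$. Thus $\Lambda\circ h_j$ is $eb$-Lipschitz.

Rolle's theorem gives $x_0\le\dots\le x_{n-1}$ in $[-r,r]$ with $f^{(j)}(x_j)=0$, so that $h_j(x_j)=h_{j+1}(x_j)$. Moving from $x_{n-1}$ to $x_0$ through these points, and then to $x_*$, we get
$$\Lambda(n)\le\Lambda(h_0(x_0))+2ebr\le\Lambda(h_0(x_*))+4ebr.$$
Finally, $h_0(x_*)\le-\log|f(x_*)|$.
\end{proof}

\begin{proposition}\label{zeros}
If a nonzero $f\in C(M)$ vanishes on $V$, then $V$ is not $M$-rich.
\end{proposition}
\begin{proof}
The set $V$ is not dense, so we may assume that $M$ is quasi-analytic. Taking a multiple of the real or imaginary part, we may also assume that $f$ is real and $\|f^{(m)}\|_\infty\le b^mM_m/2$. Fix $x_*$ with $f(x_*)\neq0$. By Lemma \ref{lbang}, there is $K$ such that $n_V(r)\le\Phi(Kr)$ for large $r$.

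For such $r$, let $n=\lfloor\Phi(Kr)\rfloor+1$ and $\tau=eb\mu_n=eb\sigma(Kr)$. We have $M_m\le\mu_n^m$ for $m\le n$. So (F2) gives $f_\tau$ with $\|f-f_\tau\|_\infty\le e^{-n}$, and in particular $\|f_\tau\|_\infty\le1$.

Let $(I_i)$ be a heavy family of $d$-crowded intervals in $[-r,r]$, with $d\ge e\tau$. Put $n_i=\#(V\cap I_i)$, so that $1\le n_i\le n$. The remainder formula for Lagrange interpolation gives, on $I_i$,
$$|f|\le\frac{(b\mu_n|I_i|)^{n_i}}{n_i!}\le\Big(\frac\tau d\Big)^{n_i}\le e^{-n_i}.$$
Hence $|f_\tau|\le2e^{-n_i}\le e^{-n_i/4}\le e^{-d|I_i|/4}$ on $I_i$.

Let $\rho_i=(1+\dist(0,I_i)^2)^{1/2}$. We have $1+\xi^2\le5\rho_i^2$ on a subinterval of $I_i$ of length $\min(|I_i|,\rho_i)$. Therefore
$$\int_\R\frac{\log|f_\tau(\xi)|}{1+\xi^2}d\xi\le-\frac d{20}\sum_i\min\Big(1,\frac{|I_i|^2}{\rho_i^2}\Big)\le-\frac d{20}.$$
Average (F1) over the circle $|z-x_*|=1$. Since $\log|f_\tau|$ is subharmonic, and nonpositive on $\R$, we obtain $\log|f_\tau(x_*)|\le\tau-cd$. For large $r$, we also have $|f_\tau(x_*)|\ge|f(x_*)|/2$. Thus $D_V(r)\le C(\tau+1)\le C\sigma(Kr)$ for large $r$, and \eqref{poor} holds.
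\end{proof}

\subsubsection{Entire functions vanishing on a set which is not rich}
Lemma \ref{heights} is a discrete counterpart of Nazarov's lemma in \cite{MNH}. Minimizing an energy to obtain such a bound is an idea from \cite{BM1}. The passage from subharmonic to entire functions through (F3) is standard (see, \emph{e.g.}, \cite{Cohen} for its use in Beurling--Malliavin theory).

\begin{lemma}\label{heights}
Let $E\subset\R$ be finite and $d>0$. Let $s_v>0$ satisfy $\#(E\cap[v-s,v+s])\le2d(s+s_v)$ for all $v\in E$ and $s\ge0$. There exist numbers $0<\ell_v\le\#E/(16d)$ such that
$$\sum_{v\in E}\ell_v\le\sum_{v\in E}s_v,\qquad\sup_{x\in\R}\sum_{v\in E}\frac{\ell_v}{(x-v)^2+\ell_v^2}\le64d.$$
\end{lemma}
\begin{proof}
Write $z_v=v+i\ell_v$. The function $32d\sum_v\ell_v-\sum_{v,w}\log|z_v-\overline{z_w}|$ on $(0,\infty)^E$ is at least
$$32d\sum_v\ell_v-\sum_v\log(2\ell_v)-C\log\Big(2+\sum_v\ell_v\Big).$$
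Its sublevel sets are therefore compact, and it has a minimizer. The first order conditions are
\begin{equation}\label{foc}
\sum_{w\in E}\frac{\ell_v+\ell_w}{|z_v-\overline{z_w}|^2}=16d,\qquad v\in E.
\end{equation}
Each term is at most $1/\ell_v$, so $\ell_v\le\#E/(16d)$.

Given $x\in\R$, choose $v$ for which $|x-z_v|$ is smallest. Then $|z_v-\overline{z_w}|\le2|x-z_w|$ for all $w$, and \eqref{foc} gives $\sum_w\ell_w/|x-z_w|^2\le64d$.

Finally, multiply \eqref{foc} by $\ell_v$, sum over $v$, and symmetrize. Ordering each pair so that $\ell_w\le\ell_v$, we get
$$16d\sum_v\ell_v=\frac12\sum_{v,w}\frac{(\ell_v+\ell_w)^2}{(v-w)^2+(\ell_v+\ell_w)^2}\le\sum_v\sum_w\frac{4\ell_v^2}{(v-w)^2+4\ell_v^2}.$$
With $a=2\ell_v$, the inner sum equals
$$\int_0^\infty\#(E\cap[v-s,v+s])\frac{2a^2s}{(s^2+a^2)^2}ds\le2\pi d\ell_v+2ds_v .$$
Hence $(16-2\pi)\sum_v\ell_v\le2\sum_vs_v$.
\end{proof}

\begin{lemma}\label{block}
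Let $d>0$, and let $W\subset\R$ be nonempty and locally finite, with $R=\min_{v\in W}|v|\ge3$. Assume that there is no heavy family of intervals which are $d$-crowded for $W$. Then there is a subharmonic function $u$ on $\C$ such that:
\begin{enumerate}[\rm(i)]
\item $u(z)\le C_0d|y|$, where $C_0$ is an absolute constant;
\item $u(z)=0$ for $|z|\le R/8$;
\item $u(z)-\log|z-v|$ is bounded above near each $v\in W$.
\end{enumerate}
\end{lemma}
\begin{proof}
All constants in this proof are absolute.

\emph{Step 1: radii.} Let $I$ be $d$-crowded and $\delta=\dist(0,I)$. Then $|I|<1+\delta$, because $I$ alone is not heavy. Since $I$ meets $W$, we get $3<1+2\delta$. Hence
\begin{equation}\label{loc}
\delta>1,\qquad I\subseteq\{\delta\le|x|\le3\delta\}.
\end{equation}
For $v\in W$, there is thus a largest $s_v>0$ such that $I_v=[v-s_v,v+s_v]$ is $d$-crowded. By maximality, $\#(W\cap[v-s,v+s])\le2d\max(s,s_v)$ for all $s\ge0$.

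Take a finite subset of $W$. Selecting among its intervals $I_v$ by decreasing length gives disjoint intervals $I_{v_i}$ such that each $I_v$ meets some $I_{v_i}$ with $s_{v_i}\ge s_v$. The points $v$ attached in this way to $I_{v_i}$ satisfy $|v-v_i|\le2s_{v_i}$, so there are at most $4ds_{v_i}$ of them. By \eqref{loc}, they satisfy $|v|\ge\delta_i/3$, where $\delta_i=\dist(0,I_{v_i})>1$. The sum of $s_v/v^2$ over the finite subset is therefore at most $9d\sum_i|I_{v_i}|^2/\delta_i^2$. The family $(I_{v_i})$ is not heavy, so
$$\sum_{v\in W}s_v/v^2\le18d.$$

\emph{Step 2: heights.} Apply Lemma \ref{heights} to each shell $\{v\in W:\ 2^k\le|v|<2^{k+1}\}$. The shell has at most $2^{k+2}d$ points, because $[-2^{k+1},2^{k+1}]$ alone is heavy. We obtain $\ell_v\le|v|/4$ and $\sum_{v\in W}\ell_v/v^2\le72d$.

For a real $x$, the points with $|x|/2\le|v|\le2|x|$ lie in at most three shells. The others satisfy $|x-v|\ge|v|/2$. Hence
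\begin{equation}\label{pois}
\sum_{v\in W}\frac{\ell_v}{(x-v)^2+\ell_v^2}\le3\cdot64d+4\cdot72d=480d.
\end{equation}

\emph{Step 3: logarithmic poles.} Fix a smooth function $\kappa\le0$ on $\R\setminus\{0\}$, equal to $\log|x|$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Let $P$ be its extension to both half-planes by the Poisson integral. Then $P\le0$, and $|P(z)|\le C|y|/|z|^2$ for $|z|\ge2$.

In the upper half-plane, $P(z)-\log|z/(z+i)|$ is the Poisson integral of a smooth function which is bounded together with each of its derivatives. So $P(z)-\log|z|$ is $C^1$ up to the real axis. By the previous bound, its normal derivative there is $O(1/(1+x^2))$. This function is even in $y$. Thus, in the sense of distributions, $\Delta P\ge-C(1+x^2)^{-1}dx$, where $dx$ is the length measure on $\R$.

Let $U(z)=\sum_{v\in W}P((z-v)/\ell_v)$. On a compact set, the series converges uniformly once finitely many terms are removed, because $\sum\ell_v/v^2<\infty$. So $U$ is nonpositive, harmonic off $\R$, continuous off $W$, and satisfies (iii). If $|z|\le R/2$, then $|z-v|\ge|v|/2\ge2\ell_v$ for all $v\in W$. Together with Step 2, this gives a constant $C_1$ such that
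$$\Delta U\ge-C_1d\,dx\ \text{ on }\C,\qquad |U(z)|\le C_1d|y|\ \text{ for }|z|\le R/2 .$$

\emph{Step 4: flattening near the origin.} Let $\rho=R/8$ and, for $z\ne0$,
$$\widetilde u(z)=2C_1d|y|\big(1-\rho^2/|z|^2\big)+U(z).$$
This function is harmonic off $\R$, because $y(1-\rho^2/|z|^2)=\mathrm{Im}(z+\rho^2/z)$. On $\{|z|>2\rho\}$, the Laplacian of the first term is at least $3C_1d\,dx$, so $\widetilde u$ is subharmonic there. Moreover, $\widetilde u\ge0$ for $2\rho\le|z|\le4\rho$, and $\widetilde u\le0$ for $0<|z|\le\rho$.

On $\{|z|<4\rho\}$, let $u=\max(\widetilde u,0)$, with $u(0)=0$. This function is continuous, nonnegative, zero on the real axis, and subharmonic off it. It is therefore subharmonic. It equals $\widetilde u$ for $2\rho<|z|<4\rho$, so we can extend it to $\C$ by $\widetilde u$. Properties (i)--(iii) hold with $C_0=2C_1$.
\end{proof}

\begin{lemma}\label{entire}
Let $M$ be quasi-analytic, and suppose that $V$ is not $M$-rich. There exist $K_1\ge1$ and a nonzero entire function $G$ which vanishes on $V$ and satisfies
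$$|G(z)|\le\sigma(K_1|z|)\exp\big(K_1|y|\sigma(K_1|z|)\big),\qquad z\in\C.$$
\end{lemma}
\begin{proof}
Let $S(r)=K\sigma(Kr)$, with $K$ as in \eqref{poor}. For $j\in\N$, set
$$W_j=\{v\in V:\ |v|\ge3,\ 2^{j-1}\le S(2|v|)<2^j\},\qquad d_j=2^{j+2}.$$
Suppose that some heavy family is $d_j$-crowded for $W_j$. Let $r/2$ be the largest modulus of a point of $W_j$ in its union. By \eqref{nD}, each interval $I$ of the family satisfies $d_j|I|\le n_V(r)\le2rS(r)<2^{j+1}r$. So $|I|<r/2$ and $I\subseteq[-r,r]$. This gives $D_V(r)\ge d_j>S(r)$, a contradiction.

Lemma \ref{block} thus gives a function $u_j$ for each nonempty $W_j$. The numbers $R_j=\min_{W_j}|v|$ have no finite accumulation point. So $u=\sum_ju_j$ is a locally finite sum, is subharmonic, and vanishes near $0$. If $u_j(z)\ne0$, then $R_j<8|z|$, hence $2^{j-1}\le S(16|z|)$. Summing a geometric series, we get $u(z)\le C|y|S(16|z|)$.

Let $G_0$ be given by (F3). It vanishes at each $v\in V$ with $|v|\ge3$, because $e^{-2u}\ge c_v|z-v|^{-2}$ near $v$ for some $c_v>0$. The mean value inequality for $|G_0|^2$ on the disc of center $z$ and radius $1/S(16|z|+16)\le1$ gives
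$$|G_0(z)|\le C(1+|z|)^3S(16|z|+16)\exp\big(C|y|S(16|z|+16)\big).$$
Note that $S(16|z|+16)\le CS(32|z|)$ and $|\sinc z|\le Ce^{|y|}/(1+|z|)$. We can therefore take $G(z)=cG_0(z)\sinc^n(z)\prod_{v\in V,|v|<3}(z-v)$, with $n$ large and $c$ small.
\end{proof}

\subsubsection{A damping factor}
The rate at which a quasi-analytic function can decay was studied in \cite{Hir1}. We need a function with rapid decay for an arbitrary weight, with control of all derivatives. The products of $\sinc$ functions used below are a classical device.

\begin{lemma}\label{damp}
Let $M$ be quasi-analytic, with every $\mu_m$ a power of $2$. Let $N$ be a weight which is not quasi-analytic, and let $K\ge1$. Put
$$\bar\sigma(x)=\sigma(K|x|),\qquad Q(x)=\omega_M(\bar\sigma(x))+\omega_N(|x|\bar\sigma(x)).$$
There is $H\in C^\infty(\R)$ such that $H(0)\ne0$ and $|H^{(m)}(x)|\le C^{m+1}M_me^{-2Q(x)}$ for all $m\in\N_0$ and $x\in\R$.
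\end{lemma}
\begin{proof}
\emph{Step 1: scales.} The index $j$ runs over the nonnegative integers with $2^j\le\sup_m\mu_m$. For these, $r_j=\sum_{\mu_m<2^j}1/\mu_m$ and $\omega_M(2^j)$ are finite. Given $x$, define $J$ by $2^J=\bar\sigma(x)$. The definition of $\sigma$ gives $r_J\le K|x|$. Since $\omega_M(2^J)\le2^Jr_J$ and $\omega_N(u)\le uL_N(\infty)$, we have
\begin{equation}\label{Q}
Q(x)\le C2^J|x|.
\end{equation}
Set
$$q_j=\lceil4\omega_M(2^j)\rceil+j+1,\qquad\delta_j=\frac{q_j}{96K2^j},\qquad T_j=2\sum_{i\le j}\delta_i .$$
Using $\sum_{l\ge1}l2^{-l}=2$, we find $\sum_{i\le j}2^{-i}\omega_M(2^i)\le2\log(2)r_j$. Hence $\sum_{i\le j}2^{-i}q_i\le6(1+r_j)$, and
\begin{equation}\label{TJ}
T_J\le|x|/4\qquad\text{if }|x|\ge1 .
\end{equation}

\emph{Step 2: cutoffs.} Let $\nu_k=N_k/N_{k-1}$ and $\Psi(u)=\sinc^2(u)\prod_{k\in\N}\sinc^8(4u/\nu_k)$. This function is entire of finite type, because $\sum1/\nu_k<\infty$. It satisfies $\Psi(0)=1$ and, on $\R$, $0\le\Psi(u)\le\sinc^2(u)e^{-8\omega_N(4|u|)}$. Define probability densities
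$$p_j(u)=c_j\sinc^{2q_j}(eu/\delta_j)\Psi(2^ju).$$
The type of $p_j$ is at most $C2^j$. From $\sinc u\ge1-u^2/6$, we see that $p_j(u)\ge c_j/4$ for $|u|\le c2^{-j}$. So $c_j\le C2^j$, and
\begin{equation}\label{tail}
\int_{|u|\ge\delta}p_j(u)du\le C\exp\big(-2q_j-8\omega_N(2^{j+2}\delta)\big)\qquad\text{for }\delta\ge\delta_j .
\end{equation}
Let $\chi_j$ be the convolution of $p_j$ with the indicator function of $\{|u|\le T_j-\delta_j\}$, and let $H_j=\chi_0\cdots\chi_j$. These functions take values in $(0,1]$ on $\R$. They are entire of type at most $A2^j$, for a constant $A$.

\emph{Step 3: convergence.} Let $j\ge1$. By \eqref{tail}, $1-\chi_j(\xi)\le Ce^{-2q_j}$ for $|\xi|\le T_{j-1}$, and $\chi_{j-1}(\xi)\le Ce^{-2q_{j-1}}$ for $|\xi|\ge T_{j-1}$. Since $H_j-H_{j-1}=H_{j-1}(\chi_j-1)$, Bernstein's inequality gives
\begin{equation}\label{diff}
\|(H_j-H_{j-1})^{(m)}\|_\infty\le C(A2^j)^me^{-2q_{j-1}} .
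\end{equation}
By \eqref{amgm},
\begin{equation}\label{sum}
2^{jm}e^{-q_{j-1}}\le2^mM_me^{-j}.
\end{equation}
So $H_j$ converges with all its derivatives to a function $H\in C(M)$. If there are finitely many indices, $H$ is the last $H_j$. We have $H(0)>0$, because $\sum_j(1-\chi_j(0))<\infty$. By \eqref{Q}, the stated bound holds for $|x|\le1$.

\emph{Step 4: decay.} Let $|x|\ge1$, $Q=Q(x)$, and $j\ge J$. Use \eqref{TJ}, and \eqref{tail} with $\delta=|x|/4$. They give
$$H_j(\xi)\le\chi_J(\xi)\le Ce^{-8Q}\qquad\text{for }|\xi-x|\le|x|/2 .$$
This interval has harmonic measure at least $1/2$ from each nonreal point of the disc of which it is a diameter. Hence (F1) gives $|H_j(x+\zeta)|\le C\exp(A2^j|\zeta|-4Q)$ for complex $|\zeta|\le|x|/2$. For $|\zeta|\ge|x|/2$, we have $4Q\le A2^j|\zeta|$ by \eqref{Q}, provided $A$ is chosen large enough. Thus $|H_j(x+\zeta)|\le C\exp(2A2^j|\zeta|-4Q)$ for all $\zeta\in\C$. Cauchy's inequality with radius $m/(2A2^j)$ yields
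$$|H_j^{(m)}(x)|\le C(2eA2^j)^me^{-4Q}.$$
For $j=J$, this is at most $C^{m+1}M_me^{-3Q}$ by \eqref{amgm}. For $j>J$, we apply it to $H_j$ and $H_{j-1}$, take the geometric mean with \eqref{diff}, and use \eqref{sum}. This gives
$$|(H_j-H_{j-1})^{(m)}(x)|\le C^{m+1}M_me^{-2Q-j}.$$
It remains to sum these bounds in $H=H_J+\sum_{j>J}(H_j-H_{j-1})$.
\end{proof}

\subsubsection{Signed densities with vanishing projections}
\begin{proposition}\label{ghost}
Let $M$ and $N$ be weights. Suppose that $N$ is not quasi-analytic and that $V\subseteq\R$ is not $M$-rich. There is a nonzero continuous $g:\R^2\to\R$ such that $\cF[g](t,s)=0$ whenever $t=0$ or $s/t\in V$, and
\begin{equation}\label{g}
(1+a^2)(1+b^2)|a|^k|b|^m|g(a,b)|\le C^{k+m+1}N_kM_m,\qquad k,m\in\N_0,\ (a,b)\in\R^2 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: reduction.} Round each $\mu_m$ down to a power of $2$, and insert two ratios equal to $1$ at the beginning. The resulting weight $\widetilde M$ satisfies $\widetilde M_m\le\widetilde M_{m+2}\le M_m$ and $L_{\widetilde M}\le2+2L_M$. So $V$ is not $\widetilde M$-rich. Define $\widetilde N$ in the same way; it is not quasi-analytic.

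It suffices to find a nonzero $F\in C^\infty(\R^2)$ which vanishes when $t\notin(1,2)$ or $s/t\in V$, and satisfies
\begin{equation}\label{F}
|\partial_t^k\partial_s^mF(t,s)|\le C^{k+m+1}\widetilde N_k\widetilde M_m/(1+s^2).
\end{equation}
Indeed, the inverse Fourier transform $g$ of $F(t,s)+\overline{F(-t,-s)}$ is then real and nonzero. Integration by parts gives $|a|^k|b|^m|g(a,b)|\le C^{k+m+1}\widetilde N_k\widetilde M_m$, which implies \eqref{g}. We now drop the tildes.

If $M$ is not quasi-analytic, we only use that $V$ is not dense. Some open rectangle in $(1,2)\times\R$ contains no point with $s/t\in V$. By (F4), we can take $F(t,s)=\phi(t)\psi(s)$ supported in this rectangle, with $\phi\in C(N)$ and $\psi\in C(M)$.

\emph{Step 2: quasi-analytic $M$.} Take a nonzero $\phi\in C(N)$ supported in $(1,2)$. Take $G$ and $K_1$ from Lemma \ref{entire}, and $H,\bar\sigma,Q$ from Lemma \ref{damp} with $K=4K_1$. Let
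$$F(t,s)=\phi(t)G(s/t)H(s).$$
This function vanishes where required. It is nonzero, because $H(0)\ne0$ and the zeros of $G$ are isolated.

Fix $t\in[1,2]$, $s\in\R$ and $k,m\in\N_0$. Write $\bar\sigma=\bar\sigma(s)$ and set
$$\rho_1=\min\Big(\frac12,\frac k{|s|\bar\sigma}\Big),\qquad\rho_2=\min\Big(\frac m{\bar\sigma},\frac{L_M(m)}{2K}\Big),$$
with $\rho_1=1/2$ if $s=0$. For complex $|\eta|\le\rho_1$ and $|\zeta|\le\rho_2$, the point $z=(s+\zeta)/(t+\eta)$ satisfies
$$|z|\le4\max(|s|,\rho_2),\qquad|y|\le|z-s/t|\le2\rho_2+2|s|\rho_1 .$$
If $\rho_2\le|s|$, Lemma \ref{entire} gives $|G(z)|\le\bar\sigma e^{2K_1(k+m)}$. If $\rho_2>|s|$, then $m\ge1$ and $K_1|z|\le r$, where $r=L_M(m)/2\ge1/2$. By \eqref{Phi}, $r\sigma(r)\le m$, so $|G(z)|\le2me^m$. In both cases, $|G(z)|\le C^{k+m}\bar\sigma$.

By \eqref{amgm} and $L_N(\infty)<\infty$, with the convention $0^0=1$,
$$\frac{k!}{\rho_1^k}\le C^kN_ke^{\omega_N(|s|\bar\sigma)},\qquad\frac{m!}{\rho_2^m}\le C^mM_me^{\omega_M(\bar\sigma)} .$$
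Cauchy's inequality now yields
$$\big|\partial_t^k\partial_s^m[G(s/t)]\big|\le C^{k+m}N_kM_m\,\bar\sigma e^{Q(s)} .$$
By the Leibniz rule, $|\partial_t^k\partial_s^mF|\le C^{k+m+1}N_kM_m\,\bar\sigma e^{-Q(s)}$. The factor $\bar\sigma e^{-Q(s)}$ is bounded for $|s|\le1$. For $|s|\ge1$, it is at most $\bar\sigma N_2/(|s|\bar\sigma)^2\le N_2/s^2$. This proves \eqref{F}.
\end{proof}

\subsection{Proofs}
\begin{proof}[\bf Proof of Theorem \ref{uniq}]
Rich sets are sets of uniqueness by Proposition \ref{zeros}. If $V$ is not $M$-rich, take $g$ from Proposition \ref{ghost} with $N_k=k!^2$. Choose $t\ne0$ such that $\cF[g](t,\cdot)$ is nonzero. By \eqref{g}, $x\mapsto\cF[g](t,tx)$ belongs to $C(M)$. It is nonzero and vanishes on $V$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} (a) and (c)]
Part (a) follows from (c), applied with any $N$ which is not quasi-analytic.

Assume $\mathcal R_L$. We proceed one coordinate at a time, as in \cite{GG}. Let $\PP,\PP'\in\cP$ be observationally equivalent, fix $t\ne0$, and put $f(\mt x)=\cF[\PP-\PP'](t,t\mt x)$. Its $m$th derivative in $\mt x_k$ is bounded by $|t|^m(\E_{\PP}|\mt\beta_k|^m+\E_{\PP'}|\mt\beta_k|^m)$. So, as a function of $\mt x_k$ alone, $f$ belongs to $C(M^{(k)})$.

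By \eqref{equiv}, $f$ vanishes on $U_p$. If $k\ge2$ and $f$ vanishes on $U_k\times\R^{p-k}$, Theorem \ref{uniq} shows that it vanishes on $U_{k-1}\times\R^{p-k+1}$. A last application, to $U_1$, gives $f=0$. Thus $\cF[\PP-\PP']$ vanishes whenever its first argument is nonzero. By continuity, $\PP=\PP'$.

For the converse, apply Proposition \ref{ghost} to $N$, $M^{(k)}$ and the projection $V$ of $\SX$. We have $\int g=\cF[g](0,0)=0$, so the positive and negative parts $g^\pm$ have the same mass $\gamma>0$. Give $(\alpha,\mt\beta_k)$ the density $g^+/\gamma$ or $g^-/\gamma$, and set the other slopes to $0$. The two laws are mutually singular and satisfy \eqref{equiv}. By \eqref{g}, there is $B$ such that both satisfy $\PP_\alpha\in\cP_B(N)$ and $\PP_{\mt\beta_k}\in\cP_B(M^{(k)})$. Multiplying $\mt\Gamma$ by $\epsilon/B$ preserves \eqref{equiv} and gives the stated bounds.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} (b)]
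If $V$ is $M$-rich, identification follows from (a). Suppose that $V^{-1}$ is $N$-rich and that $\PP,\PP'$ in the class are observationally equivalent. For $s\neq0$, the function $x\mapsto\cF[\PP-\PP'](sx,s)$ belongs to $C(N)$ and vanishes on $V^{-1}$. By Theorem \ref{uniq} and continuity, $\PP=\PP'$.

Suppose now that neither condition holds. If $N$ is not quasi-analytic, (c) applies.

If $M$ is not quasi-analytic, apply Proposition \ref{ghost} to $V^{-1}$ with the two weights exchanged, and then exchange the two arguments of $g$. The Fourier transform of the resulting function vanishes when $s=0$ or $t/s\in V^{-1}$. So it vanishes at $(t,tv)$ for all $t\in\R$ and $v\in V$, including $v=0$. Its normalized positive and negative parts are two distinct and observationally equivalent laws in the class.

If both weights are quasi-analytic, neither $V$ nor $V^{-1}$ has a finite accumulation point. So $V$ is finite. We use the known construction (see \cite{Cuesta,GG}): let $g=\prod_{v\in V}(\partial_b-v\partial_a)\psi$, where $\psi$ is real, nonzero, smooth and compactly supported. Then $g\ne0$ and $\cF[g](t,tv)=0$ on $\R\times V$. The normalized parts $g^\pm$ have compact support, so they belong to the class.
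\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{count}]
If $M$ is not quasi-analytic, both conditions fail, so assume that it is. By \eqref{nD} and concavity, $\Lambda(rD_V(r))\ge\Lambda(n_V(r))/2$. Thus \eqref{bang} implies \eqref{rich}.

Conversely, let $(I_i)$ be a heavy family of $d$-crowded intervals in $[-r,r]$, and let $\rho_i=(1+\dist(0,I_i)^2)^{1/2}$. On $I_i$ we have $1+|v|\le3\max(|I_i|,\rho_i)$. Hence
$$\sum_{v\in V,\ |v|\le r}\frac1{1+|v|}\ge\frac d3\sum_i\min\Big(1,\frac{|I_i|}{\rho_i}\Big)\ge\frac d3 .$$
If \eqref{bang} fails, there is $K$ such that $n_V(r)\le\Phi(Kr)\le Kr\sigma(Kr)$ for $r\ge1$. Splitting the left side into dyadic shells gives
$$D_V(r)\le C\sum_{i\in\N_0,\ 2^i\le2r}\sigma(K2^i).$$
For $r\ge1$, convexity gives $\Phi(2lr)\ge2l\Phi(r)\ge l(\lfloor\Phi(r)\rfloor+1)$. The assumption on the ratios then yields $\theta>1$ such that $\sigma(2lr)\ge\theta\sigma(r)$ for large $r$. So the last sum is at most $C\sigma(2Kr)$, and \eqref{poor} holds.
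\end{proof}

\begin{thebibliography}{99}
\bibitem{Akh} N.~I. Akhiezer. \emph{Theory of approximation}. Ungar, 1956.
\bibitem{Bang} T.~Bang. The theory of metric spaces applied to infinitely differentiable functions. \emph{Mathematica Scandinavica}, 1:137--152, 1953.
\bibitem{Belisle} C.~B\'elisle, J.-C. Mass\'e, and T.~Ransford. When is a probability measure determined by infinitely many projections? \emph{Annals of Probability}, 25:767--786, 1997.
\bibitem{BeranMillar} R.~Beran and P.~W. Millar. Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics}, 22:1976--1992, 1994.
\bibitem{BM1} A.~Beurling and P.~Malliavin. On Fourier transforms of measures with compact support. \emph{Acta Mathematica}, 107:291--309, 1962.
\bibitem{BM2} A.~Beurling and P.~Malliavin. On the closure of characters and the zeros of entire functions. \emph{Acta Mathematica}, 118:79--93, 1967.
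\bibitem{BP} I.~Botosaru and J.~L. Powell. Moments of random coefficients in short panels. 2026. Preprint arXiv:2608.31085.
\bibitem{Chol} A.~Cholaquidis. Sharp stability for restricted Cram\'er--Wold projections. 2026. Preprint arXiv:2612.32456.
\bibitem{Cohen} A.~Cohen. Fractal uncertainty in higher dimensions. 2023. arXiv:2305.05022.
\bibitem{Cuesta} J.~A. Cuesta-Albertos, R.~Fraiman, and T.~Ransford. A sharp form of the Cram\'er--Wold theorem. \emph{Journal of Theoretical Probability}, 20:201--209, 2007.
\bibitem{GG} C.~Gaillac and E.~Gautier. Nonparametric classes for identification in random coefficients models when regressors have limited variation. 2021. arXiv:2105.11720.
\bibitem{HH} P.~Hermann and H.~Holzmann. Bounded support in linear random coefficient models: identification and variable selection. 2021. arXiv:2107.03245.
\bibitem{Hir1} I.~I. Hirschman. On the behaviour of Fourier transforms at infinity and on quasi-analytic classes of functions. \emph{American Journal of Mathematics}, 72:200--213, 1950.
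\bibitem{Hir2} I.~I. Hirschman. On the distributions of the zeros of functions belonging to certain quasi-analytic classes. \emph{American Journal of Mathematics}, 72:396--406, 1950.
\bibitem{Horm} L.~H\"ormander. \emph{An introduction to complex analysis in several variables}. North-Holland, third edition, 1990.
\bibitem{Khab} B.~Khabibullin, G.~Talipova, and F.~Khabibullin. Zero (sub-)sequences of entire functions. 2015. arXiv:1505.05716.
\bibitem{Koosis} P.~Koosis. \emph{The logarithmic integral I}. Cambridge University Press, 1988.
\bibitem{MNH} J.~Mashreghi, F.~Nazarov, and V.~Havin. Beurling--Malliavin multiplier theorem: the seventh proof. \emph{St. Petersburg Mathematical Journal}, 17:699--744, 2006.
\bibitem{Masten} M.~A. Masten. Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies}, 85:1193--1250, 2018.
\bibitem{NRY} V.~V. Napalkov, A.~A. Rumyantseva, and R.~S. Yulmukhametov. Completeness of exponential systems in weighted spaces on real axe. \emph{Ufimskii Matematicheskii Zhurnal}, 2(1):97--109, 2010.
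\bibitem{NSV} F.~Nazarov, M.~Sodin, and A.~Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions. \emph{Mathematica Scandinavica}, 95:59--79, 2004.
\bibitem{Rudin} W.~Rudin. \emph{Real and complex analysis}. McGraw-Hill, third edition, 1987.
\bibitem{Zalik} R.~A. Zalik. On approximation by shifts and a theorem of Wiener. \emph{Transactions of the American Mathematical Society}, 243:299--308, 1978.
\end{thebibliography}
\end{document}
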